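# Characterizing Maximal Unfairness in Polynomial Time Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner in the limit can obtain polynomial time updates *unfairly*, by postponing its work until enough data have accumulated. Case and Kötzing 2009 showed that postdictive completeness (consistency), conservativeness and prudence still allow arbitrary such delays. They assumed a hypothesis space that is uniformly polynomial time decidable, supplies indices for finite languages in polynomial time, and has certain effective closure properties.

The present paper replaces this sufficient condition by an exact one. A uniformly decidable space with those closure properties satisfies the conclusion of their theorem *if and only if* it supplies indices for finite languages in polynomial time and is *tractable from below*. The latter is a strict weakening of fixed-parameter tractability of the membership problem. The "if" direction needs neither the closure properties nor decidability.

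We also characterize the spaces in which postdictive completeness alone allows arbitrary delays, and show that prudence and conservativeness can each forbid further delays. Lastly, some classes of regular languages are learnable from one datum, yet force arbitrarily long computable delays on every polynomial time learner obeying the three restrictions.

## 1 Introduction

In Gold's model of learning from positive data [Gol67], a learner reads an enumeration of a language $L$ and makes a conjecture after each datum. The conjectures are indices in a hypothesis space. The learner succeeds if they settle on an index for $L$. It runs *in polynomial time* if each conjecture is computed in time polynomial in the size of the data read so far.

Pitt [Pit89] observed that this time bound may mean very little, since a slow learner can be simulated on a tiny part of the data while the rest pays for the simulation. Yoshinaka [Yos09] proposed three restrictions to exclude such *delaying tricks*. A *postdictively complete* learner only makes conjectures that contain the data. A *conservative* learner keeps its conjecture until the data refute it. A *prudent* learner only conjectures languages that it learns.

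Case and Kötzing [CK09] showed that this proposal can fail completely. Any subset of the restrictions may be imposed either on data from target languages or on all data, which gives sixteen criteria. Their main result [CK09, Theorem 13] says that, for all sixteen, polynomial time learners are as powerful as arbitrary computable ones. It assumes that the hypothesis space

1. is uniformly polynomial time decidable,
2. is effectively closed under union, intersection and difference with finite sets, and
3. supplies indices for finite languages in polynomial time.

They also show that the conclusion fails for some other uniformly decidable space [CK09, Theorem 14].

In the present paper we locate the boundary. Call a space *tractable from below* if, from any hypothesis, one can enumerate hypotheses for sublanguages of it, the whole language among them, so that membership in the enumerated hypotheses is fixed-parameter tractable. Our main result has two parts.

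- Assumption 2 can be deleted, and assumption 1 can be weakened to tractability from below (Theorem 10 in Section 3).
- For uniformly decidable spaces satisfying assumption 2, tractability from below and assumption 3 are also *necessary* (Theorem 12 in Section 4).

When equivalence of hypotheses is decidable, tractability from below is just fixed-parameter tractability (Corollary 13).

For example, the clocked linear time Turing machines, which [CK09] leaves outside its main theorem, allow maximal unfairness. The clocked polynomial time machines do not. Conjunctive queries with finite lists of exceptions do so iff $\mathrm{FPT}=\mathrm{W}[1]$ (Corollary 15).

Section 4 contains three further results. Theorem 14 is a characterization for postdictive completeness alone. Theorem 16 shows that prudence and conservativeness can each forbid additional delaying tricks. This answers the question of [CK09, footnote 6] for uniformly decidable spaces. Theorem 17 gives a negative answer to a precise version of the question in [CK09, footnote 5], whether a fair polynomial time learner can always be found instead of an unfair one.

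Section 5 extends the main characterization to spaces of arbitrary computably enumerable languages, when the restrictions are imposed on all data. For the pair of postdictive completeness and prudence, taken by itself, we obtain a necessary condition and a sufficient one, but no exact one.

Apart from [CK09], the closest earlier work is on consistency. Wiehagen and Zeugmann [WZ94] showed that it can obstruct polynomial time learning. Stein [Ste98] characterized consistent polynomial time learnability of a given class, which is a precursor of Theorem 14. Our characterizations concern whole hypothesis spaces, and they cover conservativeness and prudence.

Several of our tools are borrowed. Conjecturing the data while waiting is the trick of [CK09]. Lemma 6 uses tell-tales [Ang80] in the manner of known conversions of conservative learners into set-driven ones [LZ96, KS95]; see also [KP16]. Lemma 8 uses the search for a least locking sequence from [Sch84, Ful90]. That a locked consistent learner decides its language is classical [OSW86].

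As in [CK09], we assemble the criteria from modules (Section 2.1).

## 2 Mathematical Preliminaries

We identify the natural numbers $\mathbb N$ with the strings over $\{0,1\}$ in length-lexicographic order. We write $|x|$ for the length of $x$, counting the empty string as having length 1. The symbol $\subset$ denotes proper inclusion, and $[0,e]=\{0,\dots,e\}$. The letters $D,F,G$ range over finite sets, and $\mathrm{FIN}$ is the class of all finite sets.

The letters $\sigma,\tau,\rho$ range over finite sequences of numbers and pause symbols $\#$. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$, and the number of entries is $\mathrm{len}(\sigma)$. We say $\sigma$ is *over* $L$ iff $\mathrm{content}(\sigma)\subseteq L$. Appending $x$ to $\sigma$ gives $\sigma x$.

Tuples $\langle\cdot,\cdot\rangle$, sequences and finite sets are coded efficiently, as in [CK09]. In particular, $\mathrm{card}(D)\le|D|$ and $\mathrm{len}(\sigma)\le|\sigma|$.

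$\mathbf{PF}$ is the set of polynomial time computable functions. We fix an effective list $h_0,h_1,\dots$ of $\mathbf{PF}$, by clocked machines, in which each function occurs infinitely often. The $i$-th partial computable function is $\varphi_i$.

### 2.1 Learning Criteria Modules

We first define the properties of hypothesis spaces that we need, and then the criteria.

**Definition 1.** A *numbering*, or *hypothesis space*, is a sequence $V=(V_e)_{e\in\mathbb N}$ of languages for which the relation $x\in V_e$ is computably enumerable (ce). It is *uniformly (polynomial time) decidable* iff this relation is decidable (in polynomial time).

- $V$ is *fixed-parameter tractable* (*fpt*) iff there are a uniformly polynomial time decidable $U$ and a computable $u$ with $V_e=U_{u(e)}$ for all $e$.
- A *cover* for $V$ is a computable $f$ with $D\subseteq V_{f(D)}$ for all $D$. It is a *finite indexer* iff $V_{f(D)}=D$ for all $D$.
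- $V$ is *patchable* iff indices for $V_e\cap D$, $V_e\cup D$ and $V_e\setminus D$ can be computed from $e$ and $D$.

Being fpt is equivalent to deciding $x\in V_e$ in time $b(e)|x|^k$, for a computable $b$ and a constant $k$ [FG06]. Patchability is condition (3) of [CK09]. A patchable space has a finite indexer, possibly a slow one, since $D=(V_0\cup D)\cap D$.

**Definition 2.** A *subfamily* of $V$ is a numbering $K$ with $K_e=V_{t(e)}$ for a computable $t$. It is *tractable from below* (in $V$) iff there is a computable $a$ such that

- $V_{a(e,i)}\subseteq K_e$ for all $e$ and $i$,
- for each $e$ there is an $i$ with $V_{a(e,i)}=K_e$, and
- the numbering $\langle e,i\rangle\mapsto V_{a(e,i)}$ is fpt.

This applies in particular to $K=V$. Every fpt space is tractable from below, by $a(e,i)=e$. If $V$ is tractable from below, then so is each of its subfamilies.

**Definition 3.** A *learner* is a partial computable function $h$ on finite sequences. A *text* for $L$ is an infinite sequence with content $L$. We say $h$ *learns* $L$ iff, on every text for $L$, all its conjectures are defined and they converge to a $V$-index for $L$.

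For a class $\mathcal L'$, we consider the following restrictions on $h$ at a sequence $\sigma$.

- $\mathbf{Pcp}$: $\mathrm{content}(\sigma)\subseteq V_{h(\sigma)}$.
- $\mathbf{Conv}$: if $\sigma=\tau x$ and $\mathrm{content}(\sigma)\subseteq V_{h(\tau)}$, then $h(\sigma)=h(\tau)$.
- $\mathbf{Prud}$: $V_{h(\sigma)}\in\mathcal L'$.

**Definition 4.** A *criterion* $I$ is a subset of $\{\mathbf{Pcp},\mathbf{Conv},\mathbf{Prud}\}$, marked either *plain* or *total*. A learner $h$ and a class $\mathcal L'\supseteq\mathcal L$ *witness* $\mathcal L\in\mathbf{Ex}_V(I)$ iff $h$ learns every member of $\mathcal L'$, and $h$ is defined and obeys the restrictions of $I$

- at all sequences over members of $\mathcal L'$, if $I$ is plain;
- at all sequences, if $I$ is total.[^1]

Requiring $h\in\mathbf{PF}$ defines $\mathbf{PFEx}_V(I)$. We say $V$ *allows all delays for* $I$ iff
$$\mathbf{PFEx}_V(I)=\mathbf{Ex}_V(I).$$

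[^1]: Thus a prudent learner may learn more than $\mathcal L$. This is the meaning of prudence in the introduction of [CK09] and in its "overlearning" constructions, although its Definition 8 does not display the larger class.

The conclusion of [CK09, Theorem 13] is that the space allows all delays for all sixteen criteria.

Call a total computable function $g$ on finite sets *stable* iff, for all $D$ and $D'$,
$$D\subseteq V_{g(D)}\qquad\text{and}\qquad D\subseteq D'\subseteq V_{g(D)}\ \Rightarrow\ g(D')=g(D).$$
We identify $g$ with the set-driven learner $\sigma\mapsto g(\mathrm{content}(\sigma))$.

The following facts are standard. Part (a) is from [BB75], and (d) is essentially [CK09, Proposition 21].

**Lemma 5.**

(a) If $h$ learns $L$, it has a *locking sequence* for $L$: a $\sigma$ over $L$ with $V_{h(\sigma)}=L$ such that $h$ is constant on the extensions of $\sigma$ over $L$.

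(b) If $h$ learns $L$ and obeys $\mathbf{Conv}$ at all sequences over $L$, then no $\sigma$ satisfies $\mathrm{content}(\sigma)\subseteq L\subset V_{h(\sigma)}$.

(c) If $h$ obeys $\mathbf{Pcp}$ and $\mathbf{Conv}$ everywhere, then $V_{h(\sigma)}=\{x\in\mathbb N\mid h(\sigma x)=h(\sigma)\}$ for all $\sigma$.

(d) A stable $g$ learns the class of all languages it conjectures, under each of the sixteen criteria.

*Proof:* For (b), on a text for $L$ extending $\sigma$, the learner would keep $h(\sigma)$ forever.

For (c), if $x\in V_{h(\sigma)}$, then $\mathrm{content}(\sigma x)\subseteq V_{h(\sigma)}$, so $h(\sigma x)=h(\sigma)$. The converse is $\mathbf{Pcp}$ at $\sigma x$.

For (d), $\mathbf{Pcp}$ and $\mathbf{Conv}$ are immediate. Any text for $V_{g(D)}$ eventually shows all of $D$, and from then on the conjecture is $g(D)$. □

## 3 Hypothesis Spaces Tractable from Below

In this section $V$ is any hypothesis space. It need not be patchable or uniformly decidable.

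We begin with conservative learners. The first lemma makes such a learner fast and, at the same time, makes it obey all three restrictions on all data.

**Lemma 6.** Let $V$ have a finite indexer $r\in\mathbf{PF}$. Let $h$ learn a nonempty class $\mathcal L$, obeying $\mathbf{Conv}$ at all sequences over its members. Let $\sigma_0,\sigma_1,\dots$ be a computable enumeration of the domain of $h$, and suppose the subfamily $K_e=V_{h(\sigma_e)}$ is tractable from below. Then some stable $g\in\mathbf{PF}$ learns $\mathcal L$.

*Proof:* Take $a$ as in Definition 2. Effectively list, as $(F_0,j_0),(F_1,j_1),\dots$, the pairs $(\mathrm{content}(\sigma_e),a(e,i))$ with $\mathrm{content}(\sigma_e)\subseteq V_{a(e,i)}$. Along with each pair we can compute $u_p$ with $V_{j_p}=U_{u_p}$, for a fixed uniformly polynomial time decidable $U$.

Each $L\in\mathcal L$ equals some $V_{j_p}$, since $h$ conjectures $L$ on some sequence over $L$. By Lemma 5(b) and $V_{a(e,i)}\subseteq K_e$, we have for all $L\in\mathcal L$ and all $p$
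$$F_p\subseteq L\subseteq V_{j_p}\ \Rightarrow\ L=V_{j_p}.\tag{1}$$
Let
$$G_p=V_{j_p}\cap(F_0\cup\dots\cup F_p).\tag{2}$$
Then $F_p\subseteq G_p$. Fix a machine that prints the records $(G_p,j_p,u_p)$ in order. Say that $p$ *matches* $D$ iff record $p$ is completely printed within $\mathrm{card}(D)$ steps and $G_p\subseteq D\subseteq V_{j_p}$. Define
$$g(D)=\begin{cases}j_p,&\text{if $p$ is the least number matching }D;\\ r(D),&\text{if no number matches }D.\end{cases}$$
The printed records have total length at most $|D|$, and $D\subseteq V_{j_p}$ can be tested through $U_{u_p}$. Hence $g\in\mathbf{PF}$.

*Stability.* Clearly $D\subseteq V_{g(D)}$. Suppose $D\subseteq D'\subseteq V_{g(D)}$. If no number matches $D$, then $D'=D$. Otherwise let $p$ be the least match for $D$. Then $p$ also matches $D'$.

Suppose some $q<p$ matched $D'$. Then $G_q\subseteq D'\subseteq V_{j_p}$, so (2) gives $G_q\subseteq G_p$. Therefore
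$$G_q\subseteq G_p\subseteq D\subseteq D'\subseteq V_{j_q}.$$
Since record $q$ is printed before record $p$, this makes $q$ a match for $D$, a contradiction. So $g(D')=g(D)$.

*Learning.* Let $L\in\mathcal L$. By Lemma 5(d), it suffices to find $D$ with $V_{g(D)}=L$. If $L$ is finite, $D=L$ works, by (1).

If $L$ is infinite, let $p$ be least with $G_p\subseteq L\subseteq V_{j_p}$. Such a $p$ exists, and $V_{j_p}=L$ by (1). Choose a finite $D$ with $G_p\subseteq D\subseteq L$ that is large enough for record $p$ to be printed, and that contains an element of each nonempty set $L\setminus V_{j_q}$ with $q<p$. For each $q<p$, either $G_q\not\subseteq L$ or $D\not\subseteq V_{j_q}$. Thus $p$ is the least match for $D$. □

A learner that need not be conservative may drop a conjecture merely because it cannot confirm it in time. It therefore needs only a one-sided membership test.

**Definition 7.** A *certificate system* for $V$ consists of an fpt numbering $A$ and a computable $c$ with $A_i\subseteq V_{c(i)}$ for all $i$. An index $e$ is *certified* iff some $i$ has $c(i)=e$ and $A_i=V_e$.

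**Lemma 8.** Let $V$ have a certificate system $(A,c)$ and a cover $f\in\mathbf{PF}$. Let $h$ learn $\mathcal L$, converging to a certified index on every text for a member of $\mathcal L$.

(a) Some $h'\in\mathbf{PF}$ learns $\mathcal L$ and obeys $\mathbf{Pcp}$ everywhere.

(b) If $f$ is a finite indexer, $h'$ can be chosen with the following additional property. For each $\sigma$, with $D=\mathrm{content}(\sigma)$, either $h'(\sigma)=h(\tau)$ for some $\tau$ over $D$, or $h'(\sigma)=f(D)$ and $h'$ learns $D$.

*Proof:* Write $A_i=U_{u(i)}$ as in Definition 1. Let $S(D,s)$ be the set of sequences over $D$ that have code at most $s$ and on which $h$ halts within $s$ steps. If $S(D,s)\neq\emptyset$, let $\tau(D,s)$ be its least member $\tau$ such that $h$ is constant on the extensions of $\tau$ in $S(D,s)$.

Say that $(D,s)$ *passes* iff $\tau(D,s)$ is defined and there is an $i\le s$ such that $c(i)$ and $u(i)$ are computed within $s$ steps and
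$$c(i)=h(\tau(D,s)),\qquad D\subseteq A_i.$$
All of this is computable in time polynomial in $|D|+s$. If $(D,s)$ passes, then $D\subseteq V_{h(\tau(D,s))}$.

We claim that each $L\in\mathcal L$ has an index $e_L$, a finite subset $F$ and a number $s_0$ such that
$$F\subseteq D\subseteq L\ \wedge\ s\ge s_0\quad\Rightarrow\quad (D,s)\text{ passes and }h(\tau(D,s))=e_L.\tag{3}$$
Let $\tau_L$ be the least sequence over $L$ such that $h$ is constant on its extensions over $L$. It exists by Lemma 5(a). The value $e_L=h(\tau_L)$ is the limit of $h$ on a text for $L$, so it is correct and certified, say by $i$.

Each of the finitely many smaller sequences over $L$ has an extension over $L$ on which $h$ takes another value. Fix one such extension for each. Let $F$ consist of the numbers occurring in these extensions and in $\tau_L$. Let $s_0$ exceed $i$ and all the codes and running times involved. Under the hypothesis of (3) we then have $\tau(D,s)=\tau_L$ and $D\subseteq L=A_i$. This proves the claim.

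Now let $D=\mathrm{content}(\sigma)$ and $n=\mathrm{len}(\sigma)$. For (a), output $h(\tau(D,n))$ if $(D,n)$ passes, and $f(D)$ otherwise. By (3), this learner is as required.

For (b), define instead
$$h'(\sigma)=\begin{cases}h(\tau(D,n)),&\text{if $(D,s)$ passes for all $s$ with }\mathrm{card}(D)\le s\le n;\\ f(D),&\text{otherwise.}\end{cases}$$
As $\mathrm{card}(D)\le n\le|\sigma|$, this learner is in $\mathbf{PF}$ and obeys $\mathbf{Pcp}$ everywhere. If the second case applies to $\sigma$, it applies to every longer sequence with content $D$, so $h'$ learns $D$.

It remains to see that $h'$ learns each $L\in\mathcal L$. If $L$ is infinite, then on any text for $L$ we eventually have $F\subseteq D$ and $\mathrm{card}(D)\ge s_0$, so $h'$ converges to $e_L$. If $L$ is finite and $(L,s)$ passes for all $s\ge\mathrm{card}(L)$, then $h'$ again converges to $e_L$ by (3). For any other finite $L$, it converges to $f(L)$. □

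Part (b) is what lets us preserve prudence.

**Proposition 9.** Suppose $V$ has a finite indexer in $\mathbf{PF}$ and a certificate system in which every index is certified. Then $V$ allows all delays for the eight criteria without $\mathbf{Conv}$.

*Proof:* Let $h$ and $\mathcal L'$ witness $\mathcal L\in\mathbf{Ex}_V(I)$. Apply Lemma 8(b) to $h$ and $\mathcal L'$ to get $h'$. Only prudence needs checking, so assume $I$ contains $\mathbf{Prud}$.

If $I$ is total, let $\mathcal L''$ be the class of all languages that $h'$ learns. Every conjecture of $h'$ is either a conjecture of $h$, and so names a member of $\mathcal L'\subseteq\mathcal L''$, or names a finite set that $h'$ learns.

If $I$ is plain, let $\mathcal L''$ consist of $\mathcal L'$ and those finite subsets of members of $\mathcal L'$ that $h'$ learns. A sequence $\sigma$ over a member of $\mathcal L''$ is over some $L\in\mathcal L'$. So $h'(\sigma)$ is either a conjecture of $h$ on a sequence over $L$, or names a finite subset of $L$ that $h'$ learns. Either way it names a member of $\mathcal L''$.

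In both cases $h'$ and $\mathcal L''$ witness $\mathcal L\in\mathbf{PFEx}_V(I)$. □

We now have the sufficiency half of our main result. It contains Theorems 10 and 13 of [CK09].

**Theorem 10.** Suppose $V$ is tractable from below and has a finite indexer in $\mathbf{PF}$. Then $V$ allows all delays for all sixteen criteria. Moreover, every conservatively learnable class is learned by a stable function in $\mathbf{PF}$.

*Proof:* The second assertion follows from Lemma 6; for the empty class, use the finite indexer itself. By Lemma 5(d), this settles the eight criteria with $\mathbf{Conv}$.

For the others, take $a$ as in Definition 2 with $K=V$, and put $A_{\langle e,i\rangle}=V_{a(e,i)}$ and $c(\langle e,i\rangle)=e$. This system certifies every index, so Proposition 9 applies. □

## 4 Uniformly Decidable Hypothesis Spaces

For the converse we use two test classes, $\mathrm{FIN}$ and the following one. Let $V$ be patchable, and let $K$ be a uniformly decidable subfamily of $V$. Put
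$$L_e=\{e\}\cup(K_e\setminus[0,e]),$$
$$\mathcal C_K=\{L_e\mid e\in\mathbb N\}\cup\{\emptyset\}\cup\{D\neq\emptyset\mid D\not\subseteq L_{\min D}\}.$$
The least element of $L_e$ gives away $e$, so a learner with unlimited time has an easy task. The finite sets are there to punish overgeneralization.

Every finite set is contained in a member of $\mathcal C_K$. Hence a plain restriction on a learner for $\mathcal C_K$ holds at *all* sequences.

In the next lemma, which is used again in Section 5, $V$ itself need not be uniformly decidable.

**Lemma 11.** Let $V$ and $K$ be as above, and let $I$ be a criterion containing $\mathbf{Pcp}$ and $\mathbf{Conv}$.

(a) $\mathrm{FIN}$ and $\mathcal C_K$ are each learned by a stable function.

(b) If $\mathrm{FIN}\in\mathbf{PFEx}_V(I)$, then $V$ has a finite indexer in $\mathbf{PF}$.

(c) If $\mathcal C_K\in\mathbf{PFEx}_V(I)$, then $K$ is tractable from below.

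*Proof:* (a) Patchability gives a finite indexer $r$, which is stable and learns $\mathrm{FIN}$. It also gives a computable $\ell$ with $V_{\ell(e)}=L_e$. Let $g(D)=\ell(\min D)$ if $\emptyset\ne D\subseteq L_{\min D}$, and $g(D)=r(D)$ otherwise. If $D\subseteq D'\subseteq L_{\min D}$, then $\min D'=\min D$. So $g$ is stable, and it conjectures exactly the members of $\mathcal C_K$.

(b) Apply the given learner to the increasing listing of $D$. Its conjecture contains $D$, and by Lemma 5(b) it equals $D$.

(c) Let $h\in\mathbf{PF}$ be the given learner, and write $H_\sigma=V_{h(\sigma)}$. By Lemma 5(c), the relation $x\in H_\sigma$ is decidable in polynomial time. Call $i$ *good for* $e$ iff $i=\langle\sigma,y\rangle$ with
$$e\in\mathrm{content}(\sigma),\qquad \min H_\sigma=e,\qquad y\in(H_\sigma\cap L_e)\setminus\mathrm{content}(\sigma).$$
This is a decidable property of $e$ and $i$.

If $\langle\sigma,y\rangle$ is good for $e$, then $H_\sigma\subseteq L_e$. Indeed, suppose $x\in H_\sigma\setminus L_e$, and let $D=\mathrm{content}(\sigma)\cup\{x\}$. Then $D\subseteq H_\sigma$, $\min D=e$ and $D\not\subseteq L_e$, so $D\in\mathcal C_K$. Since $y\in H_\sigma\setminus D$, this contradicts Lemma 5(b).

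By patchability and decidability of $K$, there is a computable $a$ with
$$V_{a(e,i)}=\begin{cases}(K_e\cap[0,e])\cup(H_\sigma\setminus[0,e]),&\text{if $i=\langle\sigma,y\rangle$ is good for }e;\\ K_e\cap[0,i],&\text{otherwise.}\end{cases}$$
By the previous paragraph, $V_{a(e,i)}\subseteq K_e$. After a precomputation on $(e,i)$, membership in $V_{a(e,i)}$ needs only a lookup in a finite table, a comparison with $e$ and the test $h(\sigma x)=h(\sigma)$. So this numbering is fpt.

If $K_e$ is finite, then $V_{a(e,i)}=K_e$ for every large $i$ that is not good. Such $i$ exist, since no pair with empty $\sigma$ is good.

If $K_e$ is infinite, take an initial segment $\sigma$ of a text for $L_e$ that contains $e$ and has $H_\sigma=L_e$. Take $y\in L_e\setminus\mathrm{content}(\sigma)$. Then $i=\langle\sigma,y\rangle$ is good for $e$, and $V_{a(e,i)}=K_e$. □

Here is the main theorem of the paper.

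**Theorem 12.** For a uniformly decidable, patchable $V$, the following are equivalent.

(a) $V$ allows all delays for all sixteen criteria.

(b) $V$ allows all delays for some criterion containing $\mathbf{Pcp}$ and $\mathbf{Conv}$.

(c) Every conservatively learnable class is learned by a stable function in $\mathbf{PF}$.

(d) $V$ is tractable from below and has a finite indexer in $\mathbf{PF}$.

*Proof:* By Theorem 10, (d) implies (a) and (c). Each of these implies (b), the latter by Lemma 5(d).

Assume (b) for the criterion $I$. By Lemmas 11(a) and 5(d), $\mathrm{FIN}$ and $\mathcal C_V$ lie in $\mathbf{Ex}_V(I)=\mathbf{PFEx}_V(I)$. Now Lemma 11(b) and (c) give (d). □

Patchability cannot simply be dropped from the necessity half. A space that numbers only one language allows all delays, however hard that language is.

For many spaces, condition (d) takes a more familiar form.

**Corollary 13.** Let $V$ be uniformly decidable and patchable, and let the relation $V_e=V_{e'}$ be decidable. Then the statements of Theorem 12 hold iff $V$ is fpt and has a finite indexer in $\mathbf{PF}$.

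*Proof:* If $V$ is tractable from below, we can compute from $e$ an $i$ with $V_{a(e,i)}=V_e$. Hence $V$ is fpt. The converse was noted after Definition 2. □

The same test class yields a characterization for postdictive completeness alone.

**Theorem 14.** For a uniformly decidable, patchable $V$, the following are equivalent.

(a) $V$ allows all delays for both the plain and the total criterion $\{\mathbf{Pcp}\}$.

(b) $V$ allows all delays for some criterion containing $\mathbf{Pcp}$.

(c) Every learnable class has a learner in $\mathbf{PF}$ obeying $\mathbf{Pcp}$ everywhere.

(d) $V$ has a cover in $\mathbf{PF}$ and a certificate system in which every language of $V$ has at least one certified index.

If these hold, there is a single $k$ such that each $V_e$ is decidable in time $O(n^k)$.

*Proof:* Clearly (c) implies (a), and (a) implies (b).

Assume (b). By Lemma 11(a), some $h\in\mathbf{PF}$ learns $\mathcal C_V$ and obeys $\mathbf{Pcp}$ everywhere. Applying $h$ to increasing listings gives a cover. For $i=\langle e,\sigma\rangle$, compute $c(i)$ and define $A_i$ so that
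$$V_{c(i)}=(V_e\cap[0,e])\cup(V_{h(\sigma)}\setminus[0,e]),$$
$$A_i=(V_e\cap[0,e])\cup\{x>e\mid h(\sigma x)=h(\sigma)\}.$$
For $i$ not of this form, let both sets be empty. Then $A$ is fpt, and $\mathbf{Pcp}$ gives $A_i\subseteq V_{c(i)}$. If $\sigma$ is a locking sequence for $L_e$, both sets equal $V_e$. This proves (d).

Assume (d), and let $h$ learn $\mathcal L$. On input $\sigma$ with $n=\mathrm{len}(\sigma)$, let $\hat h$ compute $h(\sigma)$ and look for the least $i\le n$ such that $A_i$, $V_{c(i)}$ and $V_{h(\sigma)}$ agree on $[0,n]$. It outputs $c(i)$, or $0$ if there is no such $i$. On a text for $L\in\mathcal L$, it converges to $c(i)$ for the least $i$ with $A_i=V_{c(i)}=L$. This index is certified, so Lemma 8(a) gives (c).

Finally, under (d), every $V_e$ equals some $A_i$. It therefore occurs in one fixed uniformly polynomial time decidable numbering, which gives $k$. □

To build examples, let $B$ be a uniformly decidable numbering with $B_0=\emptyset$. Define $B^+$ by
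$$B^+_{\langle q,F,F'\rangle}=(B_q\setminus F)\cup F',$$
reading malformed indices as $\langle0,\emptyset,\emptyset\rangle$. This space is uniformly decidable and patchable, and it has a finite indexer in $\mathbf{PF}$. It is fpt iff $B$ is.

Suppose that equality of $B$-languages is decidable and that distinct $B$-languages differ in infinitely many places. Then equality of $B^+$-languages is decidable too: compare the two base languages, and then check the finitely many exceptions.

**Corollary 15.**

(a) The clocked linear time Turing machines, used as language deciders, allow all delays for all sixteen criteria. So do the monadic second-order sentences over words.

(b) The clocked polynomial time machines allow all delays for no criterion containing $\mathbf{Pcp}$.

(c) For $q\ge1$, let $B_q$ be the set of nonempty finite graphs that receive a homomorphism from the $q$-th such graph, and let $B_0=\emptyset$. Then $B^+$, the space of conjunctive queries on graphs with finite lists of exceptions, allows all delays for all sixteen criteria iff $\mathrm{FPT}=\mathrm W[1]$.

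*Proof:* (a) The first space is fpt by universal simulation, and the second by translation into finite automata [Büc60]. From $D$ one can write down, in polynomial time, a machine following the prefix tree of $D$, or a disjunction describing the words of $D$. Apply Theorem 10.

(b) This follows from the last assertion of Theorem 14 and the time hierarchy theorem.

(c) Two graphs define the same language iff each maps homomorphically to the other, which is decidable. Adding isolated vertices to an input does not affect membership, so distinct languages differ in infinitely many places. Thus Corollary 13 applies.

Membership for $B$, parameterized by the query, is $\mathrm W[1]$-complete. It contains the clique problem, and conjunctive query evaluation lies in $\mathrm W[1]$ [PY99, FG06]. □

For uniformly decidable patchable spaces, Theorems 12 and 14 give a chain of implications. Allowing all delays for $\{\mathbf{Pcp},\mathbf{Conv}\}$ implies doing so for $\{\mathbf{Pcp},\mathbf{Prud}\}$, which implies doing so for $\{\mathbf{Pcp}\}$. The next theorem shows that neither implication reverses.

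**Theorem 16.** There are uniformly decidable, patchable spaces $V$ and $V'$, with finite indexers in $\mathbf{PF}$, such that the following hold for both plain and total criteria.

(a) $V$ allows all delays for $\{\mathbf{Pcp}\}$, but not after adding $\mathbf{Prud}$, $\mathbf{Conv}$ or both.

(b) $V'$ allows all delays for $\{\mathbf{Pcp},\mathbf{Prud}\}$, but for no criterion containing $\mathbf{Pcp}$ and $\mathbf{Conv}$.

*Proof:* Let $C_n=\{\langle n,t\rangle\mid t\in\mathbb N\}$.

(a) Let $\sigma_{n,t}$ be the sequence $\langle n,0\rangle,\dots,\langle n,t\rangle$. Let $t_n$ be the least $t$, if any, for which $h_n(\sigma_{n,t})$ has the form $\langle q,F,F'\rangle$ with $q\neq0$. Put $P_n=C_n\setminus\{\langle n,t_n\rangle\}$ if $t_n$ exists, and $P_n=C_n$ otherwise. The $P_n$ are uniformly decidable.

Let $V=B^+$, where $B_0=\emptyset$, $B_{2n+1}=C_n$ and $B_{2n+2}=P_n$. An index $\langle q,F,F'\rangle$ names an infinite language iff $q\ne0$.

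Every language of $V$ has an index with $q$ zero or odd, and on such indices membership is decidable in polynomial time. Let $c$ fix these indices and send all others to $\langle0,\emptyset,\emptyset\rangle$, and put $A_i=V_{c(i)}$. Then Theorem 14(d) holds, which gives the positive assertion.

Let $\mathcal L$ consist of $\emptyset$, all $P_n$, and all finite sets contained in no $P_n$. It is learned by the stable function that conjectures $P_n$ on the nonempty subsets of $P_n$, and conjectures the data otherwise.

Suppose $h_n$ learns $\mathcal L$ and obeys $\mathbf{Pcp}$ at sequences over its members. Then $t_n$ exists, since otherwise $h_n$ would conjecture only finite sets on a text for $P_n=C_n$. Let $y=\langle n,t_n\rangle$. Every finite set containing $y$ is in $\mathcal L$, in particular $D=\mathrm{content}(\sigma_{n,t_n})$.

The language $H$ conjectured on $\sigma_{n,t_n}$ is infinite and contains $D$. By Lemma 5(b), $h_n$ is not conservative. If $h_n$ were prudent, it would have a locking sequence $\tau$ for $H$. It would then fail to learn $\mathrm{content}(\tau)\cup\{y\}\in\mathcal L$.

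(b) Let $n=\langle i,k\rangle$. If $\varphi_i(n)$ halts after exactly $s$ steps, put $y_n=\langle n,2^s\rangle$, $C_n^-=C_n\setminus\{y_n\}$ and
$$P'_n=\begin{cases}C_n,&\text{if }h_k(\langle\varphi_i(n),y_n\rangle)=0;\\ C_n^-,&\text{otherwise.}\end{cases}$$
If $\varphi_i(n)$ diverges, put $P'_n=C_n^-=C_n$. The $C_n^-$ are uniformly polynomial time decidable, and the $P'_n$ are uniformly decidable.

The numbering $P'$ is not fpt. Otherwise there would be a total $\varphi_i$ and a $k$ such that, for all $n$ and $x$,
$$x\in P'_n\iff h_k(\langle\varphi_i(n),x\rangle)\ne0.$$
This fails at $n=\langle i,k\rangle$ and $x=y_n$.

Let $V'=(B')^+$, where $B'_0=\emptyset$ and $B'_{n+1}=P'_n$. Any two of these base languages differ in infinitely many places, so Corollary 13 gives the negative assertion.

For $e=\langle n+1,F,F'\rangle$, put
$$A_{\langle e,m\rangle}=(C_n^-\setminus F)\cup(V'_e\cap[0,m]).\tag{4}$$
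For other $e$, put $A_{\langle e,m\rangle}=V'_e\cap[0,m]$. The numbering $A$ is fpt, and $A_{\langle e,m\rangle}\subseteq V'_e$, with equality for large $m$. With $c(\langle e,m\rangle)=e$, every index is certified. Proposition 9 gives the positive assertion. □

If the $C_n^-$ are added to $B'$ as further base languages, the sets in (4) acquire computable indices. The resulting space is tractable from below but not fpt. So "tractable from below" cannot be replaced by "fpt" in Theorem 12.

We close this section by showing that a fast learner may be *forced* to delay. The theorem applies, for instance, to DFAs, with $Z_n=1^n0\{0,1\}^*$.

**Theorem 17.** Let $V$ be uniformly decidable with a finite indexer. Let $Z_n=V_{z(n)}$, with $z$ computable, be pairwise disjoint infinite languages with $\min Z_n\ge n$. For every computable $b$ there is a class $\mathcal L$ with the following properties.

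(a) Some stable function learns $\mathcal L$ and is correct on every nonempty finite subset of every member.

(b) Let $h\in\mathbf{PF}$ learn $\mathcal L$ under the plain criterion $\{\mathbf{Pcp},\mathbf{Conv}\}$. Then, for infinitely many $n$, we have $Z_n\in\mathcal L$, and $h$ makes at least $b(z(n))$ wrong conjectures and mind changes on the increasing text for $Z_n$.

*Proof:* Let $x_{n,0}<x_{n,1}<\cdots$ list $Z_n$, and let $\rho_{n,m}$ be the sequence $x_{n,0},\dots,x_{n,m}$. Check whether some $m<b(z(n))$ satisfies
$$x_{n,m+1}\in V_{h_n(\rho_{n,m})}.\tag{5}$$
If so, let $M_n=\mathrm{content}(\rho_{n,m})$ for the least such $m$. Otherwise let $M_n=Z_n$. An index for $M_n$ is computable from $n$. Put $\mathcal L=\{M_n\mid n\in\mathbb N\}$.

A nonempty $D$ lies in at most one $M_n$, and then $n\le\min D$. Conjecturing this $M_n$ if it exists, and $D$ otherwise, gives (a).

For (b), take any of the infinitely many $n$ with $h=h_n$. If (5) held for some $m<b(z(n))$, then for the least such $m$ we would have $M_n\subset V_{h(\rho_{n,m})}$, contradicting Lemma 5(b). So $M_n=Z_n$, and for each $m<b(z(n))$ the conjecture $h(\rho_{n,m})$ omits the next datum. It is therefore wrong, and $\mathbf{Pcp}$ forces a mind change. □

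For DFAs, Theorem 10 gives this class a polynomial time learner obeying all three restrictions. One datum determines the target, yet for fast growing $b$ every such learner needs enormously many. Fairness is informal in [CK09, footnote 5]. If it is taken to require, on such a class, a number of mind changes polynomial in the size of the target DFA, then the answer to that question is negative.

## 5 Learning ce Languages

Finally, we remove decidability from the characterization, for the total versions of the restrictions. These are essentially the versions that Yoshinaka defines (see [CK09, footnote 18]).

**Theorem 18.** Let $V$ be any patchable hypothesis space, and let $I$ be a total criterion containing $\mathbf{Pcp}$ and $\mathbf{Conv}$. Then $V$ allows all delays for $I$ iff $V$ has a finite indexer in $\mathbf{PF}$ and every uniformly decidable subfamily of $V$ is tractable from below.

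*Proof:* Necessity follows by applying Lemma 11 to $\mathrm{FIN}$, and to $\mathcal C_K$ for each uniformly decidable subfamily $K$.

For sufficiency, let $h$ witness $\mathcal L\in\mathbf{Ex}_V(I)$, where we may assume $\mathcal L\neq\emptyset$. Let $\sigma_0,\sigma_1,\dots$ effectively list all finite sequences. By Lemma 5(c), the subfamily $K_e=V_{h(\sigma_e)}$ is uniformly decidable, and so it is tractable from below. Lemmas 6 and 5(d) give $\mathcal L\in\mathbf{PFEx}_V(I)$. □
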